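\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{RMQ}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}
\title{A short proof of the uniform rates for fixed-design
regression with random field errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and self-contained proof of El Machkouri's theorem on
the almost sure uniform convergence rates of kernel regression
estimators when the errors form a dependent random field. The three
cases of the theorem (bounded errors, exponential moments, moments of
order $p>2$) all follow from one bound for the maximum of finitely many
weighted sums, which we prove by differentiating at an extremal choice
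of weights. In the third case the argument also weakens the hypotheses.

\medskip
\noindent{\em AMS Subject Classifications} (2020): 60G60, 62G08, 60E15.\\
{\em Short title:} Uniform rates in a fixed design.
\end{abstract}

\section{Introduction}
When a signal is recorded on a grid, the errors at neighbouring sites
are seldom independent, and one would like to know whether smoothing
still works as fast as it does for independent errors (see Stone
\cite{Stone}). Suppose that we observe
$$
Y_i=g(i/n)+\varepsilon_i,\qquad i\in\Lambda_n=\{1,\dots,n\}^d,
$$
where $g:[0,1]^d\to\R$ is unknown and the real random field
$(\varepsilon_i)_{i\in\Z^d}$ is centered and strictly stationary. Given
a kernel $K$ and bandwidths $h_n>0$ with $h_n\to0$ and $nh_n\to\infty$,
the kernel estimator of $g$ is
\begin{equation}\label{estimator}
g_n(x)=\frac{\sum_{i\in\Lambda_n}w_i(x)Y_i}{\sum_{i\in\Lambda_n}w_i(x)},
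\qquad w_i(x)=K\left(\frac{x-i/n}{h_n}\right),\qquad x\in[0,1]^d.
\end{equation}
El Machkouri \cite[Theorem 1]{EM} found almost sure rates for
$\sup_x|g_n(x)-Eg_n(x)|$ under projective conditions which cover
martingale-difference fields and many mixing fields. The purpose of this
note is to prove that theorem more simply.

The proof in \cite{EM} follows Carbon, Tran and Wu \cite{CTW} in taking
a union bound over a grid whose mesh is tuned to the desired rate. It
relies on three outside results: the moment inequality of Dedecker
\cite{Ded}, the Kahane--Khintchine inequalities of El Machkouri
\cite{KK}, and the ergodic theorem. Related later work includes Giraudo
\cite{Gir} on regression with orthomartingale-difference errors,
Matsuoka and Torrent \cite{MT} on uniform rates for strongly mixing
arrays when $d=1$, and Blanchard, Carpentier and Zadorozhnyi \cite{BCZ}
on moment bounds under another projective condition. Their hypotheses
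differ from those of \cite{EM}, and we know of no other proof of the
theorem in its full generality.

We use none of the three outside results. Instead we show directly that
the maximum of $N$ weighted sums costs only a factor $(p+\log N)^{1/2}$
in $L^p$, even if no moment beyond the $p$-th is finite (Lemma
\ref{maximal}). Any sufficiently fine net of polynomial size will then
do, so there is no mesh to tune, and one estimate serves for all three
cases.

Most ingredients of Lemma \ref{maximal} are known. For $N=1$ it is, up
to the constant, a case of Dedecker's inequality \cite{Ded}. From that
paper, which builds on a method of Rio \cite{Rio}, we take the use of
weights in $[0,1]$ and the idea of telescoping over the lexicographic
past according to distance. Replacing a maximum by an $\ell^r$ norm with
$r$ of order $\log N$ is Nemirovski's device (see \cite{Nem},
\cite{DGVW}, and \cite{ZW} for time series). Second derivatives of norms
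are used as in Pinelis \cite{Pin} and in Dedecker and Merlev\`ede
\cite{DM}. The latter is the closest work: for $d=1$, Theorem 2.1 of
\cite{DM} applied in $\ell^r$ gives our lemma up to the constant. What
we add is an extremal choice of the weights, which replaces both the
induction on the number of terms and the differential inequality of
proofs such as the one in \cite{DM}, and leaves only one site to
examine.

Section 2 lists the hypotheses, Section 3 states the results, and
Section 4 contains the complete proofs.

\section{Notations and Assumptions}
We write $|x|=\max_k|x_k|$ for $x$ in $\R^d$, $\sharp\Gamma$ for the
number of elements of a set $\Gamma$, and $\|Z\|_p$ for the $L^p$ norm
of a random variable $Z$. All the assumptions below are those of
\cite{EM}.
\begin{itemize}
\item[\textbf{A1)}] $K$ is a symmetric probability kernel which vanishes
outside $[-1,1]^d$. For some $c,C,\eta>0$ and all $x,y\in[-1,1]^d$,
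$$
c\leq K(x)\leq C\qquad\text{and}\qquad|K(x)-K(y)|\leq\eta|x-y|.
$$
\item[\textbf{A2)}] For some $B>0$ and all $x,y\in[0,1]^d$,
$|g(x)-g(y)|\leq B|x-y|$.
\end{itemize}
For $\beta>0$, put $\xi_\beta=((1-\beta)/\beta)^{1/\beta}$ if $\beta<1$
and $\xi_\beta=0$ otherwise, and define
$$
\psi_\beta(y)=e^{(y+\xi_\beta)^\beta}-e^{\xi_\beta^\beta},\qquad
\|Z\|_{\psi_\beta}=\inf\{\rho>0\,;\,E\psi_\beta(|Z|/\rho)\leq1\}.
$$
Let $<_{lex}$ be the lexicographic order of $\Z^d$. For $i\in\Z^d$ and
$k\geq1$, the past of $i$ at distance $k$ is the $\sigma$-algebra
$$
\F_i^k=\sigma(\varepsilon_j\,;\,j<_{lex}i,\ |j-i|\geq k).
$$
Dependence is measured through the variables
$\Delta_j=\varepsilon_jE(\varepsilon_0\,|\,\F_0^{|j|})$, $j<_{lex}0$.
\begin{itemize}
\item[\textbf{C1)}] $\varepsilon_0$ is bounded and
$\sum_{j<_{lex}0}\|\Delta_j\|_\infty<\infty$.
\item[\textbf{C2)}] For some $0<q<2$, with $\beta=2q/(2-q)$,
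$$
\|\varepsilon_0\|_{\psi_\beta}^2+\sum_{j<_{lex}0}
\big\||\Delta_j|^{1/2}\big\|_{\psi_\beta}^2<\infty.
$$
\item[\textbf{C3)}] For some $p>2$, the following quantity is finite:
$$
D_p=\|\varepsilon_0\|_p^2+\sum_{j<_{lex}0}\|\Delta_j\|_{p/2}.
$$
\end{itemize}
\begin{RMQ}
{\em Under A1) the kernel jumps at the boundary of $[-1,1]^d$, and the
field is not assumed to be ergodic. The proof of Lemma 2 in the arXiv
version of \cite{EM} applies the Lipschitz bound across this boundary
and appeals to ergodicity. The proof below needs neither step.}
\end{RMQ}

\section{Main results}
Put
$$
Z_n=\sup_{x\in[0,1]^d}|g_n(x)-Eg_n(x)|.
$$
The notation $Z_n=O_{a.s.}[v_n]$ means that $\limsup_nZ_n/v_n$ is almost
surely bounded by a nonrandom constant.
\begin{Th}\label{main}
Let $K$ satisfy {\em A1)}.
\begin{itemize}
\item[\textbf{1)}] Under {\em C1)},
$Z_n=O_{a.s.}\big[(\log n)^{1/2}(nh_n)^{-d/2}\big]$.
\item[\textbf{2)}] Under {\em C2)},
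$Z_n=O_{a.s.}\big[(\log n)^{1/q}(nh_n)^{-d/2}\big]$.
\item[\textbf{3)}] Under {\em C3)}, let $\theta_1,\theta_2>0$,
$a,b\geq0$ and
$$
h_n=n^{-\theta_2}(\log n)^{\theta_1},\qquad
v_n=n^a(\log n)^b(nh_n)^{-d/2}.
$$
If $ap>1+d\theta_2$, then $Z_n/v_n\to0$ almost surely. This is the case
in particular if
\begin{equation}\label{old}
\theta_2\leq\frac{2a(d+p)-d^2-2}{d(3d+2)}.
\end{equation}
\end{itemize}
\end{Th}
\begin{RMQ}
{\em Points 1) and 2) are exactly those of \cite[Theorem 1]{EM}. Point
3) is stated there with the conclusion $Z_n=O_{a.s.}[v_n]$, under
(\ref{old}) and the further condition $d(3d+2)\theta_1+2(d+p)b>2$, which
turns out to be unnecessary.}
\end{RMQ}
Taking the bias into account gives rates for the estimation of $g$
itself.
\begin{Cor}\label{rates}
Suppose {\em A1)} and {\em A2)}, and take
$h_n=(n^{-d}\log n)^{1/(d+2)}$. Then
$$
\sup_{x\in[0,1]^d}|g_n(x)-g(x)|=O_{a.s.}[\gamma_nh_n],
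$$
where $\gamma_n=1$ under {\em C1)}, $\gamma_n=(\log n)^{1/q-1/2}$ under
{\em C2)}, and $\gamma_n=n^a$ under {\em C3)} for any $a$ such that
$ap>1+d^2/(d+2)$.
\end{Cor}

\section{Proofs}
The dependence of the field enters only through the following lemma.
\begin{lemma}\label{maximal}
Let $p>2$ with $D_p<\infty$, let $\Gamma\subset\Z^d$ be finite, and let
$u_j=(u_{j,1},\dots,u_{j,N})\in[-1,1]^N$ for $j\in\Gamma$. Then
$$
\Big\|\max_{1\leq l\leq N}\Big|\sum_{j\in\Gamma}u_{j,l}\,\varepsilon_j
\Big|\Big\|_p^2\leq2e^2\,(p+\log N)\,D_p\;\sharp\Gamma.
$$
\end{lemma}
{\em Proof of Lemma \ref{maximal}.} Let $r=p+\log N$ and
$|y|_r=(\sum_l|y_l|^r)^{1/r}$ for $y\in\R^N$. Then
$\max_l|y_l|\leq|y|_r$ and $|u_j|_r\leq N^{1/r}\leq e$. As $r\geq p>2$,
the convex function $F(y)=|y|_r^p$ is of class $C^2$, with $F'(0)=0$ and
$F''(0)=0$. For $y\neq0$,
$$
F''(y)[u,u]=p(r-1)|y|_r^{p-r}\sum_l|y_l|^{r-2}u_l^2
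-p(r-p)|y|_r^{p-2r}\Big(\sum_l|y_l|^{r-2}y_lu_l\Big)^2.
$$
Dropping the second term and applying H\"older's inequality to the
first, we bound this by $pr|y|_r^{p-2}|u|_r^2$. The Cauchy--Schwarz
inequality for the nonnegative form $F''(y)$ then gives
\begin{equation}\label{hessian}
|F''(y)[u_j,u_i]|\leq e^2pr\,|y|_r^{p-2},\qquad i,j\in\Gamma.
\end{equation}

\noindent{\em Extremal weights.} For $t\in[0,1]^\Gamma$, put
$$
X(t)=\sum_{j\in\Gamma}t_j\varepsilon_ju_j,\qquad
m(t)=\big(EF(X(t))\big)^{1/p},\qquad
R(t)=\frac{m(t)^2}{\sum_jt_j},
$$
with $R(0)=0$. It suffices to show that $R\leq2e^2rD_p$, since the lemma
then follows by taking all weights equal to $1$. As
$m(t)\leq e\|\varepsilon_0\|_p\sum_jt_j$, the function $R$ is continuous
on the whole cube $[0,1]^\Gamma$. From now on, $t$ is a point where $R$
is maximal. We may assume that $R(t)>0$. Let $i$ be the
lexicographically last site with $t_i>0$.

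Maximality has two consequences. First, $m(s)^2\leq R(t)\sum_js_j$ for
every $s$, so that
\begin{equation}\label{smaller}
m(s)\leq m(t)\qquad\text{if $0\leq s_j\leq t_j$ for all $j$.}
\end{equation}
Second, the function $\frac p2\log R=\log EF(X)-\frac p2\log\sum_jt_j$
has a nonnegative left derivative at $t$ in the variable $t_i$.
Differentiating under the expectation, which is allowed because
$\varepsilon_0\in L^p$, and multiplying by $m(t)^p$, we get
\begin{equation}\label{lower}
\frac p2\,m(t)^{p-2}R(t)\leq E\big(\varepsilon_i\,F'(X(t))[u_i]\big).
\end{equation}

\noindent{\em Telescoping.} For $k\geq0$, put
$$
T_k=\sum_{j\in\Gamma,\ |j-i|\geq k}t_j\varepsilon_ju_j,\qquad
H_k=\int_0^1F''\big(\lambda T_k+(1-\lambda)T_{k+1}\big)\,d\lambda.
$$
Since $T_0=X(t)$, $T_k=0$ for large $k$ and $F'(0)=0$,
$$
F'(X(t))[u_i]=\sum_{k\geq0}\big(F'(T_k)-F'(T_{k+1})\big)[u_i]
=\sum_{j\in\Gamma,\ j\leq_{lex}i}t_j\,\varepsilon_j\,H_{|j-i|}[u_j,u_i].
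$$
Each vector $\lambda T_k+(1-\lambda)T_{k+1}$ equals $X(s)$ for a
nonrandom $s$ as in (\ref{smaller}). Hence, by (\ref{hessian}) and
Minkowski's inequality,
$$
\|H_k[u_j,u_i]\|_{p/(p-2)}\leq e^2pr\,m(t)^{p-2}.
$$
For $j<_{lex}i$, the variable $\varepsilon_jH_{|j-i|}[u_j,u_i]$ is
$\F_i^{|j-i|}$-measurable, by the choice of $i$. In the corresponding
term of (\ref{lower}) we may therefore replace $\varepsilon_i$ by
$E(\varepsilon_i\,|\,\F_i^{|j-i|})$. H\"older's inequality and
stationarity now give
\begin{align*}
\frac p2\,m(t)^{p-2}R(t)
&\leq e^2pr\,m(t)^{p-2}\Big(\|\varepsilon_i^2\|_{p/2}+\sum_{j<_{lex}i}
\big\|\varepsilon_jE(\varepsilon_i\,|\,\F_i^{|j-i|})\big\|_{p/2}\Big)\\
&=e^2pr\,m(t)^{p-2}D_p,
\end{align*}
that is, $R(t)\leq2e^2rD_p$.\fin

\subsection{Proof of Theorem \ref{main}}
We write $h=h_n$ and take $n\geq8$ large enough that $1/n\leq h\leq1$.
\begin{lemma}\label{moment}
There is a constant $M$, depending only on $d$ and $K$, such that for
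every $p>2$ with $D_p<\infty$,
\begin{equation}\label{key}
\|Z_n\|_p\leq M\,h^{-d/p}\left(\frac{(p+\log n)D_p}{(nh)^d}\right)^{1/2}.
\end{equation}
\end{lemma}
{\em Proof of Lemma \ref{moment}.} By (\ref{estimator}),
$g_n(x)-Eg_n(x)=S(x)/\sum_{i\in\Lambda_n}w_i(x)$, where
$S(x)=\sum_{i\in\Lambda_n}w_i(x)\varepsilon_i$. The weights vanish
outside the window
$$
W(x)=\{i\in\Lambda_n\,;\,|i-nx|\leq nh\}.
$$
This is a box of $\Lambda_n$ with at least $\lfloor nh\rfloor\geq nh/2$
points on each side. So there are at most $n^{2d}$ different windows,
and
\begin{equation}\label{denominator}
\sum_{i\in\Lambda_n}w_i(x)\geq c\,(nh/2)^d.
\end{equation}
If $W(x)=W(y)$, then A1) gives $|w_i(x)-w_i(y)|\leq\eta|x-y|/h$ for all
$i\in\Lambda_n$. (In particular, our suprema can be taken over countable
sets and are measurable.)

Divide $[0,1]^d$ into $\lceil1/h\rceil^d\leq(2/h)^d$ cubes of side at
most $h$, and let $I$ be one of them. The set
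$\Gamma=\bigcup_{x\in I}W(x)$ has at most $(3nh+1)^d\leq(4nh)^d$
elements. Cut $I$ into $n^{d^2}$ cells of side at most $hn^{-d}$, and in
each cell choose one point for each window that occurs there. We obtain
points $x_1,\dots,x_N$, with $N\leq n^{d^2+2d}$, such that
$$
\sup_{x\in I}|S(x)|\leq\max_{1\leq l\leq N}|S(x_l)|
+\frac{\eta}{n^d}\sum_{i\in\Lambda_n}|\varepsilon_i|.
$$
The last term has $L^p$ norm at most
$\eta\|\varepsilon_0\|_p\leq\eta D_p^{1/2}$. Applying Lemma
\ref{maximal} with $u_{j,l}=w_j(x_l)/C$, we find
$$
E\sup_{x\in I}|S(x)|^p\leq M_0^p\big((p+\log n)\,D_p\,(nh)^d\big)^{p/2},
$$
where $M_0$ depends only on $d$, $C$ and $\eta$. Summing over the cubes
$I$ and using (\ref{denominator}) gives (\ref{key}).\fin

\noindent{\em Points} 1) {\em and} 2). Set $q=2$ under C1). In both
cases there is a constant $A$ such that
\begin{equation}\label{growth}
D_p\leq A\,p^{2/q-1}\qquad\text{for all $p>2$.}
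\end{equation}
This is clear under C1). Under C2) it comes from the usual comparison of
Orlicz norms with moments, also used in \cite{KK}. Indeed,
$E\psi_\beta(|Z|)\leq1$ implies
$Ee^{|Z|^\beta}\leq1+e^{\xi_\beta^\beta}$, and
$y^p\leq(p/\beta)^{p/\beta}e^{y^\beta}$ for $y\geq0$. By homogeneity,
$$
\|Z\|_p\leq\big(1+e^{\xi_\beta^\beta}\big)(p/\beta)^{1/\beta}
\|Z\|_{\psi_\beta}.
$$
Squaring this for $Z=\varepsilon_0$ and $Z=|\Delta_j|^{1/2}$ and summing
gives (\ref{growth}), because $2/\beta=2/q-1$.

Now take $p=\log n$ in (\ref{key}), so that
$h^{-d/p}\leq n^{d/p}=e^d$. By (\ref{growth}), $\|Z_n\|_p\leq M_1v_n$,
where $v_n=(\log n)^{1/q}(nh)^{-d/2}$ and $M_1>0$ does not depend on
$n$. By Markov's inequality,
$$
\P(Z_n>e^2M_1v_n)\leq e^{-2p}=n^{-2},
$$
and the Borel--Cantelli lemma gives $\limsup_nZ_n/v_n\leq e^2M_1$ almost
surely.

\medskip
\noindent{\em Point} 3). Here $p$ is fixed, and (\ref{key}) gives
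$$
E(Z_n/v_n)^p=O\big[n^{d\theta_2-ap}(\log n)^{p/2}\big].
$$
If $ap>1+d\theta_2$ this is summable, so $Z_n/v_n\to0$ almost surely.
Finally, since $p>2$ and $d\geq1$, condition (\ref{old}) implies
$$
(d+2)\,ap\geq2a(d+p)\geq d^2+2+d(3d+2)\theta_2>(d+2)(1+d\theta_2).
$$
This proves Theorem \ref{main}.\fin

\subsection{Proof of Corollary \ref{rates}}
The mean $Eg_n(x)$ is a convex combination of values $g(i/n)$ with
$|i/n-x|\leq h_n$, so $|Eg_n(x)-g(x)|\leq Bh_n$. For the chosen
bandwidth, $(\log n)^{1/2}(nh_n)^{-d/2}=h_n$. It remains to apply
Theorem \ref{main}, with $\theta_1=1/(d+2)$, $\theta_2=d/(d+2)$ and
$b=1/2$ in point 3).\fin

\end{document}
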